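\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[top=90pt,bottom=80pt,left=75pt,right=75pt]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A sharp trade-off between fill and convergence for FSAI preconditioning of M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of the factorized sparse approximate inverse (FSAI) preconditioner of Kolotilina and Yeremin when the ordering and the nonzero patterns are chosen for the given matrix. Allow each triangular factor $sn$ nonzero entries in total, where $c_0\log_2^3(2n)\le s\le n$. For every non-singular M-matrix or complex H-matrix of order $n$, some ordering and pattern give a convergence factor of at most $1-s/(200n)$, whatever the entries are. For every singular irreducible M-matrix, symmetric or not, the same bound holds apart from two eigenvalues $0$ and $2$ of the preconditioned matrix. The gap $s/n$ is best possible up to a constant. Up to a factor $\log n$ it remains so for matrices with 17 nonzero entries per row, and for singular graph Laplacians. For symmetric non-singular M-matrices and symmetric FSAI, the worst-case number of conjugate gradient steps needed to halve the error is $\sqrt{n/s}$ up to logarithmic factors. The upper bounds are existence results, and the absolute constant $c_0$ is large.
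\end{abstract}

{\bf AMS:} 65F08, 65F10, 65F50, 15B48, 60J10

\section{Introduction}

Let a large linear system
\begin{equation}\label{lineq}
Ax=b,\qquad A\in\bC^{n\times n},\quad x,b\in\bC^n,
\end{equation}
be given. An explicit preconditioner for \eqref{lineq} is an approximation $B$ of the inverse of $A$ that is applied by sparse matrix-vector products alone. The best known constructions are SPAI \cite{GroH97}, AINV \cite{BenMT96} and the factorized sparse approximate inverse (FSAI) of Kolotilina and Yeremin \cite{KolY93}; see \cite{Ben02} for a survey. In FSAI one has $B=UD^{-1}L$ with a diagonal matrix $D$ and triangular matrices $L$ and $U$. The user selects an ordering of the unknowns and the nonzero patterns of $L$ and $U$. All values are then determined by independent linear systems.

For non-singular M-matrices and H-matrices, FSAI exists for all patterns and gives a convergent splitting \cite{KolY93}. Singular irreducible M-matrices come from Markov chains and graph Laplacians, and approximate inverses were applied to them in \cite{BenT02}. Recently Bick and Nabben \cite{BicN25} extended FSAI to this class. They showed that it does not break down if one position is left out of each pattern, that $LAU$ is again a singular M-matrix, and that the complete patterns produce a (1,2)-inverse. In their experiments the number of iterations depends strongly on the pattern.

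These theorems do not say how fast the convergence is, or how much fill a given speed requires. There are successful heuristics for choosing patterns, see e.g.\ \cite{Cho00,Huc03,JanF11}, and factors have also been computed by spectral optimization \cite{BraXKLX26}. For positive definite matrices FSAI minimizes Kaporin's condition number on a given pattern \cite{Kap94}. For Green's matrices of elliptic operators, patterns of nearly linear size are known to give very accurate factors \cite{SchKO21}. For implicit preconditioners there are worst-case guarantees on whole matrix classes, namely sparse approximate Cholesky factors of symmetric diagonally dominant matrices \cite{LeePS15} and sparse approximate LU factors of directed Laplacians \cite{CohKKPPRS18}. We are not aware of a published counterpart for FSAI.

In this paper we determine what FSAI can guarantee. Put $\tau=1-\rho(I-BA)$, so that $1-\tau$ is the convergence factor of the iteration $x\leftarrow x+B(b-Ax)$. Allow each factor $sn$ nonzero entries, i.e.\ $s$ per row on average. We prove that
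\begin{equation}\label{eq:main}
\frac{s}{200\,n}\ \le\ \inf_A\ \max_{\text{orderings, patterns}}\ \tau\ \le\ \frac{4s}{n}
\qquad\text{for}\quad c_0\log_2^3(2n)\le s\le n .
\end{equation}
Here $c_0$ is an absolute constant, and $A$ runs through the non-singular M-matrices, or through the complex H-matrices, of order $n$. The left inequality is the main result (Theorem \ref{theo:main}). It needs no symmetry and no information on the graph, the entries or the condition number of $A$. It also has a version for singular irreducible M-matrices (Theorem \ref{theo:sing}), which covers nearly decomposable Markov chains with arbitrarily weak coupling.

If only $s/\log n\to\infty$, the left inequality holds up to a factor $n^{o(1)}$. A logarithmic amount of fill is needed: for symmetric FSAI with $s\le\frac12\log_2 n$, and $n$ a power of two, the infimum is zero. Up to a factor $\log n$, the right inequality persists for matrices with 17 nonzero entries per row, and for singular graph Laplacians. For symmetric non-singular M-matrices we also show that the conjugate gradient method with symmetric FSAI needs $\sqrt{n/s}$ steps in the worst case, up to logarithmic factors. So the lower bounds are not an effect of a single outlying eigenvalue.

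The proof of the main result reads the factor $L$ as a way to speed up a Markov chain. From state $i$ the chain jumps to the place where it would leave the pattern of row $i$. We construct an ordering and a pattern for which the faster chain seldom returns to any state. The idea of jumping to an exit point is that of the walk on spheres \cite{Mul56}. We also use a theorem on committee selection \cite{JiaMW20}, random priorities as in weighted search trees \cite{SeiA96}, and a second moment argument of the kind used in \cite{BenPP95}. Our patterns depend on inverses of submatrices of $A$, and the constants are large. We do not claim a practical algorithm for finding them.

Section 2 collects facts on M-matrices and Markov chains. Section 3 defines FSAI and relates it to the faster chain. Section 4 contains the convergence theorems, and Section 5 gives the examples which show that they are sharp.

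\section{M-matrices and Markov chains}

Inequalities and absolute values of matrices are entrywise. We write $\one$ for the vector of ones, $V=\{1,\dots,n\}$, and $A[J]$ for the principal submatrix on $J\subseteq V$. Throughout,
\[
\ell=\log_2(2n).
\]

\begin{definition}
Let $A$ have nonzero diagonal entries, and put $P=I-\diag(A)^{-1}A$. Then $A$ is an H-matrix if $\rho(|P|)<1$. If $\diag(A)$ is positive and $P\ge0$, then $A$ is a non-singular M-matrix if $\rho(P)<1$, and a singular M-matrix if $\rho(P)=1$. A symmetric non-singular M-matrix is a Stieltjes matrix.
\end{definition}

Singular M-matrices with zero diagonal entries will not occur here. The following facts can be found in \cite{BerP79}.

\begin{theorem}\label{theo:facts}
\begin{enumerate}
\item[(1)] If $|X|\le Y$, then $\rho(X)\le\rho(Y)$, and $\rho(Y)$ is an eigenvalue of $Y$.
\item[(2)] A non-singular M-matrix has a non-negative inverse.
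\item[(3)] All principal submatrices of a non-singular M-matrix, and all proper principal submatrices of a singular irreducible M-matrix, are non-singular M-matrices.
\end{enumerate}
\end{theorem}

The next two results are used only in Section 5.

\begin{theorem}[Kingman \cite{Kin61}]\label{theo:kingman}
If each entry of a non-negative matrix is a log-convex function of a real parameter, or is identically zero, then the same is true of its spectral radius.
\end{theorem}

\begin{theorem}[Friedman \cite{Fri08}]\label{theo:friedman}
For every sufficiently large $n$ there is a $16$-regular graph on $n$ vertices whose adjacency matrix has $n-1$ eigenvalues in $[-8,8]$.
\end{theorem}

Let $P\ge0$, $P\one\le\one$ and $\rho(P)<1$. Then $P$ is the transition matrix of a Markov chain $(X_t)$ on $V$ which is killed after finitely many steps. The entry $(x,y)$ of $(I-P)^{-1}$ is the expected number of visits to $y$ when $X_0=x$. For $T\subseteq V$ and $x,y\notin T$, let $p_T(x,y)$ be the probability that the chain started at $x$ visits $y$ before it enters $T$. Time $0$ counts as a visit. We put $p_T(x,y)=0$ if $x\in T$ or $y\in T$. The strong Markov property gives
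\begin{equation}\label{eq:path}
p_T(x,z)\ge p_T(x,y)\,p_T(y,z),\qquad
p_\emptyset(x,y)=\frac{((I-P)^{-1})_{xy}}{((I-P)^{-1})_{yy}} .
\end{equation}
We will need the column sums
\[
\beta_T(y)=\sum_{x\in V}p_T(x,y).
\]
They are at most $n$, and they do not increase when $T$ grows. The following lemma is a case of the theorem of Jiang, Munagala and Wang on approximately stable committees \cite{JiaMW20}. We include their argument, in our notation and with a weaker constant.

\begin{lemma}\label{lem:committee}
For every real $k>0$ there is a set $T$ with $|T|\le3k$ and $\beta_T(y)\le8n/k$ for all $y$.
\end{lemma}

\begin{proof}
Record a path of the chain as the list $\omega$ of its states in the order of their first visits. Adding the distributions for all starting states gives a measure of mass $n$ on finitely many lists. Let $t_\omega(T)$ be the position in $\omega$ of the first element of $T$, or $\infty$ if there is none, and put $t_\omega(y)=t_\omega(\{y\})$. Then $\beta_T(y)$ is the mass of the lists with $t_\omega(y)<t_\omega(T)$.

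Consider any collection of lists, of mass $m$, and an integer $h\ge0$. If $y$ is random and $T$ consists of $h$ further independent copies of $y$, then $\bP(t_\omega(y)<t_\omega(T))\le1/(h+1)$ for each $\omega$, by symmetry. By the minimax theorem there is a random set $T'$ of size at most $h$ such that, for every fixed $y$, the expected mass of the lists with $t_\omega(y)<t_\omega(T')$ is at most $m/(h+1)$.

Let $a_\omega$ be a median of $t_\omega(T')$. Some realization $T$ of $T'$ satisfies $t_\omega(T)\le a_\omega$ on lists of mass at least $m/2$. Call these lists served. For a served list, $t_\omega(y)<t_\omega(T)$ implies $\bP(t_\omega(y)<t_\omega(T'))\ge1/2$. Hence the served lists with $t_\omega(y)<t_\omega(T)$ have mass at most $2m/(h+1)$.

Apply this in rounds $j=0,1,\dots$ to the lists not yet served, with $h=\lfloor k(2/3)^j\rfloor$. The union $T$ of the chosen sets has size at most $3k$, and
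\[
\beta_T(y)\le\sum_{j\ge0}\frac{2n\,2^{-j}}{k(2/3)^j}=\frac{8n}{k}. \qedhere
\]
\end{proof}

\section{FSAI preconditioning}

An ordering is a simultaneous permutation of the rows and columns of $A$. After ordering, choose patterns $S_L\subseteq\{(i,j):i\ge j\}$ and $S_U\subseteq\{(i,j):i\le j\}$ which contain the diagonal, and put
\[
J_i=\{j:(i,j)\in S_L\},\qquad K_j=\{i:(i,j)\in S_U\}.
\]
If $A$ is a singular irreducible M-matrix, we always impose the restriction of \cite{BicN25}, namely $(n,n-1)\notin S_L$ and $(n-1,n)\notin S_U$.

The FSAI factors are the unit triangular matrices $L$ and $U$ with these patterns and
\begin{equation}\label{eq:fsai}
(LA)_{ij}=0\quad\text{for } j\in J_i\setminus\{i\},\qquad
(AU)_{ij}=0\quad\text{for } i\in K_j\setminus\{j\}.
\end{equation}
We define
\[
D=\diag(LAU)=\diag(d_1,\dots,d_n),\qquad B=UD^{-1}L,\qquad C=D^{-1}LAU .
\]
The factors $L_G$ and $U_G$ of \cite{BicN25} differ from $L$ and $U$ by diagonal scalings which cancel in $B$. The preconditioned matrix $C$ is similar to $BA$ and has unit diagonal. For non-singular $A$ we call
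\[
\tau=1-\rho(I-C)
\]
the gap. If $S_U=S_L^T$ and $A$ is Hermitian, then $U=L^H$, and we speak of symmetric FSAI.

If $A$ is replaced by $D_1AD_2$ with non-singular diagonal $D_1,D_2$, then $C$ becomes $D_2^{-1}CD_2$. So we may assume that $A=I-P$, where $P$ has zero diagonal. For a non-singular M-matrix a further similarity with $\diag(A^{-1}\one)$ gives $P\one\le\one$.

The sign properties in the next lemma are known from \cite{KolY93,BicN25}. We need them in the form of power series.

\begin{lemma}\label{lem:series}
Let $A=I-P$, where $P$ has zero diagonal, and let $\rho(|P|[J])<1$ for each of the sets $J=J_i,K_i$. Then $L$ and $U$ exist and are unique. The entries of $L$, $U$ and $W:=I-LAU$ are absolutely convergent power series in the entries of $P$, with non-negative coefficients which depend only on the patterns.

Suppose now that $A$ is a non-singular M-matrix or a singular irreducible M-matrix. Then:
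\begin{enumerate}
\item[(1)] $0<d_i\le1$, $I-C\ge0$, and $(I-C)_{ij}\ge P_{ij}$ for $(i,j)\notin S_L\cup S_U$. If $A$ is non-singular, then $LAU$ and $C$ are non-singular M-matrices, and $\tau=1/\rho(C^{-1})$ is an eigenvalue of $C$.
\item[(2)] If $|P'|\le P$, then the preconditioned matrix $C'$ of $I-P'$ for the same patterns exists, and $|I-C'|\le I-C$.
\item[(3)] Let $C_R$ be the preconditioned matrix of $A[R]$, with ordering and patterns restricted to $R$. Then $0\le I-C_R\le(I-C)[R]$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $K=K_j\setminus\{j\}$, column $j$ of $U$ is $(I-P[K])^{-1}$ applied to the corresponding part of column $j$ of $P$. The Neumann series gives the claim for $U$, and $L$ is treated in the same way. From \eqref{eq:fsai} and the triangular shapes we get
\begin{equation}\label{eq:W}
W_{ij}=\sum_{x\notin K_j\setminus\{j\}}L_{ix}(PU)_{xj}\quad(i\le j),\qquad
W_{ij}=\sum_{x\notin J_i\setminus\{i\}}(LP)_{ix}U_{xj}\quad(i>j).
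\end{equation}
This gives the claim for $W=W(P)$.

If $A$ is a non-singular M-matrix, then $\det(I-W(zP))=\det(I-zP)\ne0$ for $0\le z\le1$. So $\rho(W(zP))$ starts at $0$ and never equals $1$. Hence $\rho(W)<1$, and $d_i=1-W_{ii}\in(0,1]$. In the singular case $d_i>0$ is proved in \cite{BicN25}. The off-diagonal entries of $I-C$ are $W_{ij}/(1-W_{ii})$. For $(i,j)\notin S_L\cup S_U$, the term $x=i$ in the first sum of \eqref{eq:W}, or $x=j$ in the second, shows that $W_{ij}\ge P_{ij}$. This proves (1).

Statement (2) follows from $|W(P')|\le W(P)$. For (3), let $P'$ agree with $P$ on $R\times R$ and vanish elsewhere.
\end{proof}

Now let $A=I-P$ be a non-singular M-matrix with $P\one\le\one$, and let $(X_t)$ be its chain. Put $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which the chain is outside $J_{X_{\sigma_k}}$. Then $Y_k=X_{\sigma_k}$ is again a Markov chain, killed when $X$ is killed. We call it the \emph{exit chain} and denote its transition matrix by $Q$.

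\begin{lemma}\label{lem:exit}
For every pattern $S_U$ we have $0\le C^{-1}\le(I-Q)^{-1}\le A^{-1}$.
\end{lemma}

\begin{proof}
Let $\Delta=\diag(LA)$. By \eqref{eq:fsai}, $\Delta_{ii}=1/(A[J_i]^{-1})_{ii}>0$, and row $i$ of $\Delta^{-1}L$ is row $i$ of $A[J_i]^{-1}$, extended by zeros. For $j\notin J_i$ it follows that
\[
-(\Delta^{-1}LA)_{ij}=\sum_{x\in J_i}(A[J_i]^{-1})_{ix}P_{xj}=Q_{ij}.
\]
Thus $LA=\Delta(I-Q)$. Since $U\ge I$ and $U$ has unit diagonal, we obtain $D\le\Delta$. Since $(LAU)^{-1}\ge0$, we also have $(LAU)^{-1}\le U(LAU)^{-1}=(LA)^{-1}$. Hence
\[
0\le C^{-1}=(LAU)^{-1}D\le(LA)^{-1}\Delta=(I-Q)^{-1}.
\]
The last inequality of the lemma holds because each visit of $Y$ is a visit of $X$.
\end{proof}

Can the gap be bounded from below without reference to the entries of $A$? For patterns that are fixed in advance it cannot.

\begin{example}
Suppose that neither $(i,j)$ nor $(j,i)$ lies in $S_L\cup S_U$. Let $P_{ij}=P_{ji}=1-\epsilon$, and let all other entries of $P$ be zero. Then $A=I-P$ is a Stieltjes matrix, and Lemma \ref{lem:series} (1) gives $\tau\le\epsilon$.
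\end{example}

So the patterns have to be adapted to the entries. We will see that this is enough if the ordering is adapted as well.

\section{Main results}

We first construct the ordering, then the pattern, and then count the returns of the exit chain. In the two propositions, $A=I-P$ is a non-singular M-matrix with $P\one\le\one$. For a given ordering we write
\[
T_i=\{i+1,\dots,n\},\qquad p_i=p_{T_i},\qquad \bar\beta_i=\max_y\beta_{T_i}(y).
\]

\begin{proposition}\label{prop:order}
There is an ordering such that
\begin{equation}\label{eq:order}
\sum_{i=1}^n\bar\beta_i\le384\,n\ell
\qquad\text{and}\qquad
\sum_{i=1}^np_i(x,i)\le4\ell\quad\text{for every }x .
\end{equation}
\end{proposition}

\begin{proof}
Let $j_0=\lfloor\log_2n\rfloor$. For $0\le j<j_0$ let $F_j$ be the set given by Lemma \ref{lem:committee} for $k=2^j$, and put $F_{j_0}=V$. Then $|F_j|\le3\cdot2^j$ for all $j$. Let $j(y)$ be the least $j$ with $y\in F_j$. Choose independent numbers $\xi_y$, uniformly distributed on $[0,4^{j(y)}]$, and order the states by decreasing $\xi_y$. Note that $1\le4^{j(y)}\le n^2$.

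Let $y$ receive the index $i$. If $4^j<\xi_y\le4^{j+1}$ with $j\ge0$, then $F_j\subseteq T_i$. Hence $\bar\beta_i\le8n/2^j\le16n\,\xi_y^{-1/2}$. The last bound is trivial if $\xi_y\le1$. Since $\bE\,\xi_y^{-1/2}=2\cdot2^{-j(y)}$, we get
\begin{equation}\label{eq:first}
\bE\sum_i\bar\beta_i\le32n\sum_{j=0}^{j_0}|F_j|\,2^{-j}\le96\,n\ell .
\end{equation}

Next fix a list $y_1,y_2,\dots$ of distinct states. Put $m_0=n^2$ and $m_a=\min(m_{a-1},\xi_{y_a})$, and let $N_a$ be the number of strict decreases up to step $a$. Given the past and a decrease at step $a$, the number $m_a$ is uniformly distributed on an interval $[0,m]$ with $m\le m_{a-1}$. So $2^{N_a}m_a$ is a supermartingale. With $\xi_{\min}=\min_y\xi_y$, the total number $N$ of decreases therefore satisfies $\bE(\xi_{\min}2^N)\le n^2$.

A decrease occurs exactly at those states which precede all states of larger index in the list. Thus $r(x):=\sum_ip_i(x,i)$ is the average of $N$ over the lists of first visits of the chain started at $x$. The distribution of these lists does not depend on the $\xi_y$. Jensen's inequality gives
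\begin{equation}\label{eq:second}
\bE\Big(\xi_{\min}\sum_x2^{r(x)}\Big)\le n^3 .
\end{equation}

Each of the random variables in \eqref{eq:first} and \eqref{eq:second} exceeds four times its bound with probability at most $1/4$. Also $\bP(\xi_{\min}<1/(4n))\le1/4$. So there is an outcome for which none of these three events occurs. For this outcome the first inequality in \eqref{eq:order} holds, and $2^{r(x)}\le16n^4=2^{4\ell}$ for all $x$.
\end{proof}

Fix such an ordering and a threshold $0<\theta\le1/2$. We put $x$ into the pattern of row $i$ if there is a state that is likely to be reached, before $T_i$, both from $x$ and from $i$:
\begin{equation}\label{eq:pattern}
J_i=\{x\le i:\ p_i(i,y)>\theta\ \text{ and }\ p_i(x,y)>\theta\ \text{ for some }y\le i\}.
\end{equation}
Clearly $i\in J_i$. There may be many possible states $y$ in \eqref{eq:pattern}, but their number does not enter the size of $J_i$.

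\begin{proposition}\label{prop:size}
The sets \eqref{eq:pattern} satisfy $|J_i|\le2\theta^{-2}\bar\beta_i$.
\end{proposition}

\begin{proof}
Write $p=p_i$ and $J=J_i$. For each $x\in J$ choose a state $y_x$ as in \eqref{eq:pattern}. Start the chain at $i$, let $\chi_y$ be the indicator of the event that it visits $y$ before $T_i$, and put
\[
Z=\sum_{x\in J}\frac{\chi_{y_x}}{p(i,y_x)} .
\]
Then $\bE Z=|J|$. If two states are both visited, then one of them is visited no later than the other. Hence
\[
\bE(\chi_y\chi_{y'})\le p(i,y)\,p(y,y')+p(i,y')\,p(y',y).
\]
By \eqref{eq:path} we have $p(y_x,y')\le\theta^{-1}p(x,y')$. Therefore
\[
|J|^2\le\bE Z^2\le2\sum_{x,x'\in J}\frac{p(y_x,y_{x'})}{p(i,y_{x'})}
\le\frac2{\theta^2}\sum_{x'\in J}\sum_{x\in J}p(x,y_{x'})
\le\frac2{\theta^2}\,|J|\,\bar\beta_i . \qedhere
\]
\end{proof}

The next theorem bounds the inverse of the preconditioned matrix entry by entry.

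\begin{theorem}\label{theo:entry}
Let $A$ be a non-singular M-matrix of order $n$, and let $0<\theta\le1/2$. There are an ordering and a pattern $S_L$ with $|S_L|\le768\,\theta^{-2}n\ell$ such that, for every pattern $S_U$,
\begin{equation}\label{eq:entry}
0\le C^{-1}\le e^{8\theta\ell}\,A^{-1}\diag(A^{-1})^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Under positive diagonal scalings of $A$, both sides of \eqref{eq:entry} undergo the same diagonal similarity. So let $A=I-P$ with $P\one\le\one$. Take the ordering of Proposition \ref{prop:order} and the pattern \eqref{eq:pattern}. The bound on $|S_L|$ follows from the two propositions.

We have $J_x\cap T_i=\emptyset$ for $x\le i$. Hence, from a starting state outside $T_i$, the exit chain $Y$ enters $T_i$ at the same moment and at the same state as $X$ does.

For $y\le i$ let $q_i(y)$ be the probability that $Y$, started at $i$, is at $y$ in some step $k\ge1$ before it enters $T_i$. We claim that
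\begin{equation}\label{eq:q}
q_i(y)\le\theta .
\end{equation}
The event in question forces $X$ to visit $y$ at a time $t\ge\sigma_1$ and before it enters $T_i$. If $p_i(i,y)\le\theta$, this gives \eqref{eq:q}. Otherwise \eqref{eq:pattern} shows that $p_i(x,y)\le\theta$ for every $x\notin J_i$. Then \eqref{eq:q} follows from the strong Markov property at time $\sigma_1$.

Now fix $y$. For $i\ge y$ let $g_i$ be the expected number of visits of $Y$ to $y$ before it enters $T_i$, when $Y_0=y$. These numbers are finite. With the convention $g_{y-1}=1$ we have
\[
g_i=g_{i-1}+p_i(y,i)\,q_i(y)\,g_i,\qquad i=y,\dots,n .
\]
For $i=y$ this is the decomposition at the first return. For $i>y$ the term $g_{i-1}$ counts the visits before $Y$ enters $T_{i-1}=T_i\cup\{i\}$. Further visits require that it enters this set at $i$ and then comes back to $y$ before $T_i$. This gives the second term.

We use \eqref{eq:q}, \eqref{eq:order} and the inequality $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$. They give
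\[
((I-Q)^{-1})_{yy}=g_n\le\prod_{i=y}^n\frac1{1-\theta\,p_i(y,i)}\le e^{8\theta\ell}.
\]
From $x$, the exit chain reaches $y$ with probability at most $p_\emptyset(x,y)$. Hence $((I-Q)^{-1})_{xy}\le e^{8\theta\ell}p_\emptyset(x,y)$. Lemma \ref{lem:exit} and \eqref{eq:path} complete the proof.
\end{proof}

For $\theta=1/(8\ell)$ the pattern has $O(n\ell^3)$ entries and the factor in \eqref{eq:entry} is $e$. The row sums of $(I-P)^{-1}$ are the expected lifetimes of the chain, which can be arbitrarily large. The row sums of $C^{-1}$ are then at most $e$ times the expected number of \emph{distinct} states visited. Any further fill can be spent on a few complete rows.

Put $c_0=10^5$ and
\[
\gamma(n,s)=\frac{s}{64\,n}\,\exp\Big(-\sqrt{c_0\ell^3/s}\Big).
\]
Then $\gamma(n,s)\ge s/(200n)$ for $s\ge c_0\ell^3$. If $s/\ell\to\infty$, then $\gamma(n,s)=n^{-o(1)}s/n$.

\begin{theorem}\label{theo:main}
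Let $A\in\bC^{n\times n}$ be an H-matrix, and let $c_0\ell\le s\le n$. There are an ordering and a pattern $S_L$ with $|S_L|\le sn$ such that, for every pattern $S_U$,
\[
\rho(I-BA)\le1-\gamma(n,s).
\]
\end{theorem}

\begin{proof}
We prove slightly more: the conclusion holds with $|S_L|\le7sn/8$ for every H-matrix of order at most $n$. By Lemma \ref{lem:series} (2) it suffices to treat the M-matrix $I-|P|$. So let $A=I-P$ with $P\ge0$ and $P\one\le\one$.

Lemma \ref{lem:committee} with $k=s/8$ gives a set $T$ with $|T|\le3s/8$ and $\beta_T\le64n/s$. Number the elements of $T$ last, and give their rows the complete patterns $J_i=\{1,\dots,i\}$. On the complement $R$ of $T$ use Theorem \ref{theo:entry} for $A[R]$, with $\theta=(1536\,\ell/s)^{1/2}\le1/2$. Then
\[
|S_L|\le\frac{3sn}8+\frac{sn}2,\qquad 8\theta\ell\le\sqrt{c_0\ell^3/s}.
\]

For $i\in T$, row $i$ of $LA$ vanishes to the left of the diagonal, and so does row $i$ of $LAU$. Hence $C$ is block upper triangular. Its trailing block is unit upper triangular, and its leading block is $C_R$. If $R$ is empty, then $\rho(I-C)=0$. Otherwise \eqref{eq:entry} gives $(C_R^{-1})_{xy}\le e^{8\theta\ell}p_T(x,y)$. Bounding the spectral radius by the largest column sum, we obtain
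\[
\frac1\tau=\rho(C_R^{-1})\le e^{8\theta\ell}\max_y\beta_T(y)\le\frac1{\gamma(n,s)} . \qedhere
\]
\end{proof}

In particular one may take $S_U=S_L^T$, so that both factors have at most $sn$ nonzero entries.

We turn to singular matrices. Let $D^-=\diag(d_1^{-1},\dots,d_{n-1}^{-1},0)$. For the complete patterns, $UD^-L$ is the (1,2)-inverse found in \cite{BicN25}. The next theorem shows what this matrix achieves with sparse patterns.

\begin{theorem}\label{theo:sing}
Let $A$ be a singular irreducible M-matrix of order $n$, and let $c_0\ell\le s\le n$. There are an ordering and a pattern $S_L$, with $|S_L|\le sn$ and $(n,n-1)\notin S_L$, such that for every $S_U$ with $(n-1,n)\notin S_U$ the following hold.
\begin{enumerate}
\item[(1)] The matrix $C$ has the simple eigenvalues $0$ and $2$. Its other eigenvalues satisfy $|1-\lambda|\le1-\gamma(n,s)$.
\item[(2)] If $Ax=b$ is consistent, then the iteration $x\leftarrow x+UD^-L(b-Ax)$ converges to a solution, with asymptotic convergence factor at most $1-\gamma(n,s)$.
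\end{enumerate}
\end{theorem}

\begin{proof}
The leading principal submatrix of order $n-2$ is a non-singular M-matrix. Apply the preceding proof to it. Then put $J_{n-1}=V\setminus\{n\}$ and $J_n=V\setminus\{n-1\}$. This adds at most $2n\le sn/8$ entries.

The last two rows of $LA$, and hence of $C$, vanish in the first $n-2$ columns. So $C$ is block upper triangular, and the eigenvalues of its leading block lie in the stated disc. Since $C$ is singular, its trailing $2\times2$ block is singular. This block has trace $2$, which proves (1).

Replacing $D^{-1}$ by $D^-$ sets the last row of $C$ to zero. The trailing block then has the eigenvalues $0$ and $1$. Hence $I-UD^-LA$ has the simple eigenvalue $1$, which belongs to the null vector of $A$, and all its other eigenvalues have modulus at most $1-\gamma(n,s)$. This proves (2).
\end{proof}

\begin{corollary}\label{cor:cg}
Let $A$ be a Hermitian H-matrix with positive diagonal, or a symmetric singular irreducible M-matrix, and let $c_0\ell^3\le s\le n$. There are an ordering and a pattern with $|S_L|\le sn$ for which the nonzero eigenvalues of the symmetric FSAI preconditioned matrix lie in $[s/(200n),2]$. For consistent systems the preconditioned conjugate gradient method then reduces the energy norm of the error by a factor $\epsilon\in(0,1)$ in $O(\sqrt{n/s}\,\log(2/\epsilon))$ steps.
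\end{corollary}

\begin{proof}
The eigenvalues are real. Apply Theorem \ref{theo:main} or Theorem \ref{theo:sing} with $S_U=S_L^T$, and then the usual Chebyshev estimate.
\end{proof}

\section{Worst-case examples}

We now give matrices on which no ordering and no pattern can do much better. Throughout this section $s\ge1$, and $c$ denotes a positive absolute constant which may differ between statements.

The first example is the complete graph. It gives the right inequality in \eqref{eq:main}.

\begin{theorem}\label{theo:clique}
Let $A=I-(\one\one^T-I)/n$. For every ordering and all patterns with $|S_L|,|S_U|\le sn$ we have $\tau\le4s/n$.
\end{theorem}

\begin{proof}
Let $E$ be the symmetric matrix with $E_{ij}=1$ if neither $(i,j)$ nor $(j,i)$ lies in $S_L\cup S_U$, and $E_{ij}=0$ otherwise. It contains at least $n^2-4sn$ ones, so $\rho(E)\ge\one^TE\one/n\ge n-4s$. By Lemma \ref{lem:series} (1), $I-C\ge E/n$.
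\end{proof}

Here the patterns miss most entries of $A$. For a sparse matrix they may contain the patterns of $A$ and of several of its powers, and a different argument is needed.

\begin{theorem}\label{theo:expander}
For every sufficiently large $n$ there is a Stieltjes matrix $A$ of order $n$, with $17$ nonzero entries per row, such that $\tau\le c\,s\ln(n)/n$ for every ordering and all patterns with $|S_L|,|S_U|\le sn$.
\end{theorem}

\begin{proof}
Let $P$ be $(1-1/n)/16$ times the adjacency matrix of the graph in Theorem \ref{theo:friedman}, and let $A=I-P$. Since $x^TPx\le\|x\|_2^2/2+(\one^Tx)^2/n$, we have
\begin{equation}\label{eq:small}
\|P[J]\|_2\le3/4\qquad\text{if }|J|\le n/4 .
\end{equation}
We may assume $s\le n/1000$, since $\tau\le1$. Let $R$ be the set of all $i$ with $|J_i|\le n/8$ and $|K_i|\le n/8$. At most $16s$ indices lie outside $R$. Hence
\[
\rho(P[R])\ge\frac{\one^TP[R]\one}{|R|}\ge\Big(1-\frac1n\Big)\Big(1-\frac{16s}{|R|}\Big)\ge1-\frac{33s}n .
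\]
By Lemma \ref{lem:series} (3) it suffices to bound the gap of $C_R$. From now on all matrices and patterns are restricted to $R$.

Let $W(z)$ be the matrix $W$ of Lemma \ref{lem:series} for $I-zP$. By \eqref{eq:small} its series converge for $0\le z\le z_1:=5/4$. At $z_1$ the rows of $L$ and the columns of $U$ have Euclidean norm at most $1+16\cdot5/4=21$. So the entries of $W(z_1)$ are at most $1000$, and $\rho(W(z_1))\le1000n$. At $z_0=1/\rho(P)$ the matrix $I-z_0P$ is singular. Hence $I-W(z_0)$ is singular, and $\rho(W(z_0))\ge1$.

Write $z_0=z_1^a$. Then $0<a\le1/2$ and $a=O(s/n)$. A power series in $z$ with non-negative coefficients is log-convex in $\ln z$. So Theorem \ref{theo:kingman} gives
\[
1\le\rho(W(z_0))\le\rho(W(1))^{1-a}(1000n)^a ,
\]
and therefore $1-\rho(W(1))\le2a\ln(1000n)$.

It remains to bound $D$ from below. Let $l^T$ be row $i$ of $L$, and let $u$ be column $i$ of $U$. Let $h^T$ be the row that \eqref{eq:fsai} gives for the larger pattern $J=J_i\cup K_i$. The Neumann series show that $h\ge l$, and $h_i=l_i=1$. All entries of $Au$ except the $i$-th are non-positive. With \eqref{eq:small} we get
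\[
d_i=l^TAu\ge h^TAu=\frac1{(A[J]^{-1})_{ii}}\ge\frac14 .
\]
Thus $C_R^{-1}\ge\frac14(I-W(1))^{-1}$, and $\tau\le4(1-\rho(W(1)))\le8a\ln(1000n)$.
\end{proof}

Two weakly coupled copies of these matrices give singular examples.

\begin{theorem}\label{theo:singlower}
Let $n=2m$, let $A_0$ be the matrix of order $m$ from Theorem \ref{theo:clique} or Theorem \ref{theo:expander}, and let
\[
A=\begin{bmatrix}A_0&-I/m\\-I/m&A_0\end{bmatrix}.
\]
This is the Laplacian of a connected weighted graph. Take any ordering and any patterns with $|S_L|,|S_U|\le sn$.
\begin{enumerate}
\item[(1)] If $S_U=S_L^T$, then the smallest positive eigenvalue of $C$ is at most $32s/n$ in the first case and at most $c\,s\ln(n)/n$ in the second. The largest eigenvalue is at least $1$.
\item[(2)] In the first case, for arbitrary $S_L$ and $S_U$, at least two eigenvalues of $C$, counted with multiplicity, have real part at most $64\,s\ln(2n)/n$.
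\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $A_0\one=\one/m$, so $A\one=0$. The patterns have at most $2sm$ entries in each half. Let $\eta$ be the resulting bound on the gap for $A_0$. In the first case $\eta=16s/n$.

(1) The matrix $D^{-1/2}LAL^TD^{-1/2}$ is similar to $C$. It is positive semidefinite, has rank $n-1$, and has unit diagonal. By Lemma \ref{lem:series} (3), each half supports a unit vector whose Rayleigh quotient is at most $\eta$. The compression to the span of these two orthogonal vectors has trace at most $2\eta$. Hence the second smallest eigenvalue is at most $2\eta$.

(2) As in the proof of Theorem \ref{theo:clique}, $I-C\ge(E_1\oplus E_2)/m$, where $E_1$ and $E_2$ are symmetric non-negative matrices on the two halves, each with spectral radius at least $(1-\eta)m$. For $t=1/(4\eta)$ this gives
\[
\tr e^{-tC}=e^{-t}\tr e^{t(I-C)}\ge2e^{-t\eta}>3/2 .
\]
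One eigenvalue of $C$ is zero and contributes $1$. So another one satisfies $e^{-t\re\lambda}\ge1/(2n)$.
\end{proof}

The next example shows that the assumption $s\ge c_0\ell$ in Theorem \ref{theo:main} is needed, up to the constant.

\begin{theorem}\label{theo:log}
Let $n=2^d$ and $\eta>0$. There is a tridiagonal Stieltjes matrix of order $n$ for which symmetric FSAI has $\tau\le\eta$ for every ordering and every pattern with $|S_L|<n+\frac12n\log_2n$.
\end{theorem}

\begin{proof}
Let $0<\epsilon<1$. In the path on $n$ vertices give the edge $\{x,x+1\}$ the weight $\epsilon^{\nu}$, where $2^\nu$ is the largest power of two dividing $x$. Let $A$ be its Laplacian plus $\epsilon^dI$. Consider the dyadic intervals obtained by halving the path repeatedly. For such an interval, ``last'' refers to the chosen ordering.

From each dyadic interval of length at least two, select the half that does not contain its last element. The selected halves and the whole path have distinct last elements, and their lengths add up to $n+dn/2$. So some dyadic interval $R$, of length $2^a\ge2$, is not contained in $J_i$, where $i$ is its last element.

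Restrict everything to $R$, using Lemma \ref{lem:series} (3). The edges inside $R$ have weight at least $\epsilon^{a-1}$, and $\one^TA[R]\one\le(n+2)\epsilon^a$. The last column $u$ of $U$ has one entry equal to $1$ and another equal to $0$. Hence $d_i=u^TA[R]u\ge\epsilon^{a-1}/n$. The vector $v=U^{-1}\one$ has $v_i=1$, so
\[
\tau\le\frac{v^TU^TA[R]Uv}{v^TDv}\le n(n+2)\epsilon .
\]
Now choose $\epsilon$ small enough.
\end{proof}

A single small eigenvalue does little harm to the conjugate gradient method. Our last example has many small eigenvalues, and a sparse pattern can move only a few of them appreciably. We need a lemma on polynomials which tolerates the loss of these few.

\begin{lemma}\label{lem:poly}
Let $k\ge2$, and let $F\subseteq\{1,\dots,k\}$ satisfy $\sum_{j\in F}1/j\le1/100$. For each $j\in\{1,\dots,k\}\setminus F$ let $x_j\in[j,j+1]$. If a polynomial $p$ satisfies $p(0)=1$ and $|p(x_j^2)|\le1/2$ for all these $j$, then
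\[
\deg p\ge\frac{k}{2400\,(1+\ln k)^2}.
\]
\end{lemma}

\begin{proof}
Replace each factor $1-\zeta\lambda$ of $p(\lambda)$ by $1-\max(\re\zeta,0)\lambda$. This does not increase $|p|$ on $[0,\infty)$. So we may assume that
\[
q(x):=p(x^2)=\prod_{a=1}^t\Big(1-\frac{x^2}{r_a^2}\Big),\qquad0<r_1\le\dots\le r_t,\qquad t\le k .
\]
Let $N(x)$ be the number of $r_a\le x$, and put $\delta=1/(200(1+\ln k))$.

If $N(x)<\delta x$ for all $x>0$, then $r_a>a/\delta$. Since $1\notin F$, this gives the contradiction $q(x_1)\ge1-4\delta^2\sum_aa^{-2}>1/2$. So there is a largest $R>0$ with $N(R)\ge\delta R$. It satisfies $N(R)=\delta R$, and hence $R\ge200$.

Move all $r_a<R$ to $R$. This does not increase $|q|$ on $[R,\infty)$, and afterwards $|q|\le1$ on $[0,R]$. The new polynomial satisfies $|q(x_j)|\le1$ for all $j\notin F$, and $N(x)\le\delta x$ for all $x>0$. Thus $r_a\ge a/\delta$, and
\[
\ln|q(x)|\le\int_0^\infty\ln\Big(1+\frac{\delta^2x^2}{u^2}\Big)\,du=\pi\delta x .
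\]
For $x\ge1$ we also have $\ln|q(x)|\le2t\ln x$. All zeros of $q$ are real, so the Poisson formula for the upper half plane gives
\[
\delta R\ln2\le\ln|q(\mathrm iR)|=\frac2\pi\int_0^\infty\frac{R\,\ln|q(x)|}{R^2+x^2}\,dx .
\]
With $\Omega=\{x\in[R,k/2]:|q(x)|>1\}$ it follows that
\begin{equation}\label{eq:poisson}
\delta\ln2\le\pi\delta\int_\Omega\frac{dx}x+\frac{4t(1+\ln k)}k .
\end{equation}

Suppose that $\Omega$ meets $[j,j+1]$. Then either $j-1$ or $j+1$ lies in $F$, or $|q|$ has a local maximum between $x_{j-1}$ and $x_{j+1}$. On $(0,\infty)$ the function $|q|$ has exactly one local maximum between consecutive distinct positive zeros, and no others. So its $a$-th local maximum lies at a point $\zeta_a\ge a/\delta$, and there are at most $k$ of them. Each $\zeta_a$ accounts for at most four values of $j$, all with $1/j\le2/\zeta_a$. Each $f\in F$ accounts for at most two, both with $1/j\le2/f$. Hence
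\[
\int_\Omega\frac{dx}x\le\frac4{100}+8\delta(1+\ln k)=0.08 .
\]
Now \eqref{eq:poisson} gives $\delta/3\le4t(1+\ln k)/k$, which is the claim.
\end{proof}

\begin{theorem}\label{theo:cg}
For $n\ge3$ and $1\le s\le n$ there is a Stieltjes matrix $A$ of order $n$ with the following property. For every ordering and every pattern with $|S_L|\le sn$ there is an initial error $e_0\ne0$ for which the conjugate gradient method, preconditioned by symmetric FSAI, satisfies
\[
\|e_t\|_A\ge\tfrac12\|e_0\|_A\qquad\text{for all}\quad t\le c\,\frac{\sqrt{n/s}}{\ln^3n}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor\sqrt{n/s}/(120\ln n)\rfloor$ and $m=n/(4\ln n)$. If $k<2$, the claim is trivial for small $c$. For $j=1,\dots,k$ put $m_j=\lceil m/j\rceil\ge2$ and $\lambda_j=j^2/(4k^2)$. Let
\[
A_j=I-\frac{1-\lambda_j}{m_j-1}\,(\one\one^T-I)
\]
be of order $m_j$. Its smallest eigenvalue is $\lambda_j$. We have $\sum_jm_j\le m(1+\ln k)+k\le n$. Let $A$ be the direct sum of the $A_j$ and an identity matrix.

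The factor $L$ has no nonzero entries between different blocks. So $C$ is the direct sum of the preconditioned blocks. Let $z_j$ be the number of off-diagonal positions of $S_L$ in block $j$, and let $\tau_j$ be the gap of this block. It is an eigenvalue of $C$. Lemma \ref{lem:exit} and the argument for Theorem \ref{theo:clique} give
\[
\lambda_j\le\tau_j\le\lambda_j+\frac{2z_j}{m_j(m_j-1)}\le\lambda_j+\frac{4j^2z_j}{m^2}.
\]
Let $F$ be the set of all $j$ with $z_j>m^2/(8k^2j)$. Since $\sum_jz_j\le sn$,
\[
\sum_{j\in F}\frac1j\le\frac{8k^2sn}{m^2}\le\frac1{100}.
\]
For $j\notin F$ the number $x_j=2k\sqrt{\tau_j}$ satisfies $j^2\le x_j^2\le j^2+2j$.

Let $t$ be the largest integer below the bound of Lemma \ref{lem:poly}. By that lemma, every polynomial $p$ of degree at most $t$ with $p(0)=1$ has $\max_{j\notin F}p(\tau_j)^2\ge1/4$. The expression $\sum_jw_jp(\tau_j)^2$ is convex in $p$ and linear in $w$. So the minimax theorem gives a probability vector $w$ for which it is at least $1/4$ for all such $p$. Choose $e_0=\sum_j\sqrt{w_j}\,v_j$, where the $v_j$ are $A$-orthonormal eigenvectors of $BA$ for the $\tau_j$. Every error up to step $t$ has the form $p(BA)e_0$ with such a polynomial, and the claim follows.
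\end{proof}

Thus the number of steps in Corollary \ref{cor:cg} is optimal up to a factor $\log^3n$. The matrices in Theorem \ref{theo:cg} are non-singular and have dense diagonal blocks. We do not know whether the same bound on the number of steps holds for matrices with a bounded number of nonzero entries per row.

\begin{thebibliography}{99}

\bibitem{BenPP95} I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. \emph{Ann. Probab.} 23 (1995), 1332--1346.

\bibitem{Ben02} M. Benzi. Preconditioning techniques for large linear systems: a survey. \emph{J. Comput. Phys.} 182 (2002), 418--477.

\bibitem{BenMT96} M. Benzi, C. D. Meyer and M. T\r{u}ma. A sparse approximate inverse preconditioner for the conjugate gradient method. \emph{SIAM J. Sci. Comput.} 17 (1996), 1135--1149.

\bibitem{BenT02} M. Benzi and M. T\r{u}ma. A parallel solver for large-scale Markov chains. \emph{Appl. Numer. Math.} 41 (2002), 135--153.

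\bibitem{BerP79} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. Academic Press, New York, 1979.

\bibitem{BicN25} K. Bick and R. Nabben. Factorized sparse approximate inverse preconditioning for singular M-matrices. arXiv preprint, December 2025.

\bibitem{BraXKLX26} F. Brarda, T. Xu, V. Kalantzis, R. P. Li and Y. Xi. Factored sparse approximate inverse preconditioning via spectral optimization. arXiv:2606.22742, 2026.

\bibitem{Cho00} E. Chow. A priori sparsity patterns for parallel sparse approximate inverse preconditioners. \emph{SIAM J. Sci. Comput.} 21 (2000), 1804--1822.

\bibitem{CohKKPPRS18} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. arXiv:1811.10722, 2018.

\bibitem{Fri08} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008), no. 910.

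\bibitem{GroH97} M. J. Grote and T. Huckle. Parallel preconditioning with sparse approximate inverses. \emph{SIAM J. Sci. Comput.} 18 (1997), 838--853.

\bibitem{Huc03} T. Huckle. Factorized sparse approximate inverses for preconditioning. \emph{J. Supercomput.} 25 (2003), 109--117.

\bibitem{JanF11} C. Janna and M. Ferronato. Adaptive pattern research for block FSAI preconditioning. \emph{SIAM J. Sci. Comput.} 33 (2011), 3357--3380.

\bibitem{JiaMW20} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. \emph{Proc. 52nd ACM Symposium on Theory of Computing} (2020), 463--472.

\bibitem{Kap94} I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. \emph{Numer. Linear Algebra Appl.} 1 (1994), 179--210.

\bibitem{Kin61} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math. Oxford} 12 (1961), 283--284.

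\bibitem{KolY93} L. Yu. Kolotilina and A. Yu. Yeremin. Factorized sparse approximate inverse preconditionings I. Theory. \emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 45--58.

\bibitem{LeePS15} Y. T. Lee, R. Peng and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

\bibitem{Mul56} M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.} 27 (1956), 569--589.

\bibitem{SchKO21} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43 (2021), A2019--A2046.

\bibitem{SeiA96} R. Seidel and C. R. Aragon. Randomized search trees. \emph{Algorithmica} 16 (1996), 464--497.

\end{thebibliography}

\end{document}
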